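\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Independent component analysis under unknown algebraic truncation by Stein's method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent sources are mixed by an unknown invertible affine map, and the result is recorded only if it falls in an unknown set $K\subset\R^d$. We show that the directions of the non-Gaussian sources, and the score function of the observed distribution, can be estimated to any accuracy $\varepsilon$ with $(d/\varepsilon)^C$ observations and operations. No parametric form is assumed for the sources. We require that $K$ has probability bounded away from zero and that its boundary lies in an algebraic hypersurface of bounded degree. Each source must satisfy a Poincar\'e inequality and have a sufficiently smooth log-density which, on the observed range, is either quadratic or quantitatively non-quadratic. The exponent $C$ depends only on the constants in these assumptions. The estimator alternates between solving empirical Stein identities and rebuilding its test functions from the directions found so far.
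\end{abstract}

\section{Introduction}

When data are recorded only inside some region $K$, variables that are independent in the population usually become dependent in the sample. This is a basic obstacle for independent component analysis (ICA) \cite{comon}, and for the causal discovery methods built on it \cite{lingam}, since they locate hidden sources by searching for independent linear combinations of the data. Without truncation, ICA can be carried out in polynomial time under quantitative non-Gaussianity assumptions \cite{fjk,gvx}. Robust algorithms \cite{kss} tolerate a small proportion of corrupted data, but their error bounds do not vanish as the sample grows. For recent work on causal discovery under hard selection, see \cite{qiu}.

The computational theory of multivariate truncation has mostly concerned parametric models. For known $K$, one may use the likelihood \cite{dgtz} or score matching \cite{lkw}. Fischer, Gaunt and Swan \cite{fgs} obtained explicit estimators from the Stein identity
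\begin{align}\label{eq_stein}
\E\big[\nabla f(X)-f(X)\nabla U(X)\big]=0,
\end{align}
where $X$ has density proportional to $e^{-U}$ on $K$, and $f$ is a multiple of a function $\kappa$ that vanishes on $\partial K$. They treated two models: the multivariate normal distribution, and products of parametric univariate distributions. For unknown $K$ of bounded Gaussian surface area, the algorithms of \cite{ktz,lmz} take time $d^{\mathrm{poly}(1/\varepsilon)}$, which statistical query algorithms cannot avoid \cite{dkpz}. V\'ari-Kakas and Wiedmer \cite{vw} recently reached $d^{O(k)}/\varepsilon^2$ for the normal distribution when $\kappa$ is an unknown polynomial of degree $k$, by making $\kappa$ one of the unknowns in \eqref{eq_stein}. Related reconstructions from exact moments, for polynomial $U$, appear in \cite{lp,bjl}.

We study a nonparametric model that joins the two models of \cite{fgs}. The observation is $AS+b$, conditioned to lie in $K$, where $S$ has independent components. The matrix $A$, the vector $b$, the densities of the components and the set $K$ are all unknown. Our main result, Theorem \ref{thm_main}, recovers the non-Gaussian sources, up to order, location and scale, and also the score $-\nabla U$, with error $\varepsilon$ from $(d/\varepsilon)^C$ observations and operations. The assumptions on $K$ are those of \cite{vw}. The sources must satisfy a Poincar\'e inequality, and their log-densities must be smooth to an order determined by $k$. On the observed range, each log-density must be quadratic or have a third derivative that is not small on average. The exponent $C$ depends on the constants in these assumptions, including the lower bound on the probability of $K$. We know of no earlier polynomial guarantee for this model, even when $K$ is given.

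The difficulty is that $U$ lies in no known space of polynomial dimension. One could approximate it by polynomials, but their degree, and with it the exponent of $d$, would grow with $1/\varepsilon$. We use polynomials only to reach a small constant accuracy. Once the directions are known to within $\delta$, splines along the estimated directions, multiplied by polynomials of fixed degree, approximate $\nabla U$ to within a high power of $\delta$. Solving the Stein identities in this new space gives the directions to within $C\delta^2$. For this iteration to contract, the constants must depend neither on $d$ nor on the approximating space. Most of the paper is devoted to proving such bounds.

Section \ref{sec_model} describes the model and proves the inequalities that we need. Section \ref{sec_score} estimates the score from any family of functions that approximates it, and Section \ref{sec_dir} extracts the directions from that estimate. Section \ref{sec_iter} constructs the approximating families and proves the main theorem.

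Some notation is needed. We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Euclidean scalar product and norm of vectors, matrices and tensors, $\Vert\cdot\Vert_\op$ for the operator norm, and $\preceq$ for the semidefinite order. The standard basis is $e_1,\ldots,e_d$. The tensor of $j$th derivatives of $f$ is $\nabla^jf$, and $\partial_af=\langle a,\nabla f\rangle$. A bar denotes a sample mean, as in $\overline{f}=n^{-1}\sum_{l=1}^nf(X_l)$. An \emph{operation} is a real arithmetic operation, a comparison, a square root or the draw of a standard normal variable. Our convex programs have polynomial size and polynomially bounded variables. They and our eigenvector computations are needed only to inverse polynomial accuracy, which takes polynomially many operations \cite{gls}, so we describe them as if they were exact.

\section{Truncated independent component model}\label{sec_model}

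Let $d\geq2$, and let $S_1,\ldots,S_d$ be independent with mean zero and variance one. The density of $S_i$ is proportional to $e^{-V_i}$ on $\R$, where $V_i(0)=0$. Let $Q$ be the law of $AS+b$, where $A$ is invertible and $A^{-1}$ has rows $w_1^\top,\ldots,w_d^\top$. We observe i.i.d.\ copies of $X\sim P=Q(\,\cdot\,\vert\,K)$. The density of $X$ is proportional to $e^{-U}\ind_K$, with
\begin{align*}
U(x)=\sum_{i=1}^dV_i(s_i(x)),\qquad s_i(x)=\langle w_i,x-b\rangle.
\end{align*}
We write $\E$ for expectation under $P$, and $\Vert f\Vert_q=(\E_Q\Vert f\Vert^q)^{1/q}$ for norms under $Q$.

\begin{Assumption}\label{ass_domain}
The set $K$ is Borel, $Q(K)\geq\alpha>0$, and some non-zero polynomial $\kappa$ of degree at most $k$ vanishes on $\partial K$.
\end{Assumption}

This covers ellipsoids, polyhedra with $k$ facets, and every Boolean combination of polynomial inequalities whose degrees sum to at most $k$. The next assumption involves an integer $J=J(k)\geq4$, which is fixed in Section \ref{sec_iter}. Until then, only four derivatives of $V_i$ are used.

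\begin{Assumption}\label{ass_sources}
There are $B\geq1$ and $\gamma>0$ such that, for every $i$,
\begin{description}
\item[(a)] $\mathrm{Var}[f(S_i)]\leq B\,\E_Q[f'(S_i)^2]$ for all locally Lipschitz $f$;
\item[(b)] $V_i\in C^{J+1}(\R)$ and $\vert V_i^{(j)}\vert\leq B$ for $2\leq j\leq J+1$;
\item[(c)] either $V_i$ agrees with a polynomial of degree at most two on $s_i(\mathrm{int}(K))$, or $\E\vert V_i'''(s_i(X))\vert\geq\gamma$.
\end{description}
We denote by $\I$ the unknown set of indices for which the second alternative in (c) holds.
\end{Assumption}

\begin{Remark}
Condition (c) is the non-Gaussianity condition of ICA, imposed where the data can be seen. If $\mathrm{int}(K)$ is connected, then every model satisfying (b) satisfies (c) for some $\gamma$. If $V_i$ is analytic and not quadratic, choose $\gamma$ with $Q(\vert V_i'''(s_i)\vert<2\gamma)\leq\alpha/2$. Then (c) holds for every $K$ of probability at least $\alpha$, in every dimension.

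Examples satisfying the whole assumption are normal and logistic sources, and any bounded random variable plus independent normal noise (see \cite{bgmz} for (a)). In particular, the sources may be multimodal. A density may also be altered outside the observed range without changing $P$. This accommodates, for instance, gamma or beta sources observed on a compact interval in the interior of their support.
\end{Remark}

Throughout, $C$ denotes a large constant depending only on $k,\alpha,\gamma,B$, and a letter subscript indicates further dependence. The letter $c$ denotes an exponent in $(0,1]$ that depends \emph{only on $k$}. Both may change from line to line. We call the model \emph{standardised} if
\begin{align}\label{eq_standard}
\Vert A\Vert_\op,\ \Vert A^{-1}\Vert_\op,\ \Vert b\Vert\leq\Gamma
\end{align}
for a constant $\Gamma\geq1$ depending only on $k,\alpha,\gamma,B$. We show at the end of this section that this can be arranged. Assumptions \ref{ass_domain} and \ref{ass_sources} and condition \eqref{eq_standard} are in force in all statements before Theorem \ref{thm_main}.

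We record some standard consequences. Since $V_i''\leq B$, Taylor's formula shows that the density of $S_i$ is at most $\sqrt{B/(2\pi)}$. Since $V_i'(S_i)$ is centred, $\vert V_i'(0)\vert\leq B$. Also $\Vert\nabla^2U\Vert_\op\leq C$. The Poincar\'e inequality tensorises and gives exponential tails for Lipschitz functions \cite[Chapter 4]{bgl}. Applying it to powers of $\vert f-\E_Qf\vert$ yields
\begin{align}\label{eq_poincare}
\Vert f-\E_Qf\Vert_q\leq C_q\Vert\nabla f\Vert_q,\qquad q\geq2.
\end{align}
In particular, $\Vert\partial_aU\Vert_q\leq C_q$ for every unit vector $a$.

The first lemma is the identity of \cite{fgs}, in a form that requires no regularity of $\partial K$.

\begin{Lemma}\label{lem_stein}
Identity \eqref{eq_stein} holds for $f=\kappa^2g$ whenever $g\in C^1(\R^d)$ and $g,\nabla g$ have polynomial growth.
\end{Lemma}
\begin{proof}
Both $f$ and $\nabla f$ vanish on $\partial K$. Hence $f\ind_Ke^{-U}$ is continuously differentiable on $\R^d$. This function and its gradient are integrable, so the gradient integrates to zero.
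\end{proof}

The second lemma bounds the derivative of a function on the set where the function is small. Similar integration by parts arguments are used in the Malliavin--Stein method; see \cite{np}.

\begin{Lemma}\label{lem_small}
Let $F\in C^2(\R^d,\R^N)$, where $F,\nabla F,\nabla^2F$ have polynomial growth. For all $t>0$,
\begin{align*}
\E_Q\big[\Vert\nabla F\Vert^2\ind\{\Vert F\Vert<t\}\big]\leq Ct\big(\Vert\nabla F\Vert_2+\Vert\nabla^2F\Vert_2\big),
\end{align*}
where $C$ does not depend on $N$.
\end{Lemma}
\begin{proof}
Let $\mathcal{L}f=\Delta f-\langle\nabla U,\nabla f\rangle$. Two integrations by parts, after mollification, give Bochner's identity
\begin{align*}
\E_Q[(\mathcal{L}f)^2]=\E_Q\Vert\nabla^2f\Vert^2+\E_Q\langle\nabla f,\nabla^2U\,\nabla f\rangle.
\end{align*}
Summing over the components of $F$ gives $\Vert\mathcal{L}F\Vert_2\leq C(\Vert\nabla F\Vert_2+\Vert\nabla^2F\Vert_2)$. Let $\pi$ be the projection onto the closed ball of radius $t$ about the origin in $\R^N$. Then
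\begin{align*}
\E_Q\langle\nabla(\pi\circ F),\nabla F\rangle=-\E_Q\langle\pi\circ F,\mathcal{L}F\rangle\leq t\Vert\mathcal{L}F\Vert_2.
\end{align*}
The integrand on the left is non-negative almost everywhere, because $\pi$ is monotone. It equals $\Vert\nabla F\Vert^2$ where $\Vert F\Vert<t$.
\end{proof}

For log-concave sources, the small ball estimate below follows from \cite{cw}, with a better exponent.

\begin{Lemma}\label{lem_poly}
Let $p$ be a polynomial of degree at most $m$ with $\Vert p\Vert_2=1$. Then $\Vert\nabla p\Vert_2\leq C_m$ and $\Vert p\Vert_q\leq C_{m,q}$ for $q\geq2$. The coefficients of $p$ are bounded by $C_md^m$, and
\begin{align}\label{eq_smallball}
Q(\vert p\vert\leq t)\leq C_mt^{c_m},\qquad t>0,\qquad\text{where }c_m=8^{-m}.
\end{align}
\end{Lemma}
\begin{proof}
The density and the moments of $S_i$ are uniformly bounded. Hence, on univariate polynomials of degree at most $m$, the $L^2$ norm under the law of $S_i$ is uniformly equivalent to the norm of the coefficients. In the coordinates $s$, this gives $\E_Q[(\partial_ip)^2]\leq C_m\E_Q[\mathrm{Var}_ip]$, where $\mathrm{Var}_i$ is the variance over $S_i$ alone. Expand $p$ in products of univariate orthonormal polynomials. Each product involves at most $m$ variables, so $\sum_i\E_Q[\mathrm{Var}_ip]\leq m$. This proves the gradient bound.

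The same expansion bounds the values of $p$ and its partial derivatives at $x=0$ by $C_md^m$, which bounds the coefficients. The moment bound follows by induction on $m$ from \eqref{eq_poincare} and $\Vert\nabla p\Vert_q^2\leq\sum_i\Vert\partial_ip\Vert_q^2$.

We also prove \eqref{eq_smallball} by induction, the case $m=0$ being trivial. We may suppose that $t$ is small. Put $\sigma=\Vert\nabla p\Vert_2$. If $\sigma\leq t^{1/2}$, then $p$ has variance at most $Ct$, and Chebyshev's inequality gives $Q(\vert p\vert\leq t)\leq Ct$.

Suppose that $\sigma>t^{1/2}$, and give the index $i$ the weight $\Vert\partial_ip\Vert_2^2/\sigma^2$. At a point where $\Vert\nabla p\Vert^2\leq t^{1/4}\sigma^2$, the indices with $(\partial_ip)^2\leq2t^{1/4}\Vert\partial_ip\Vert_2^2$ have total weight at least $1/2$. By the induction hypothesis and Markov's inequality, such points have probability at most $C_mt^{c_{m-1}/8}$. Since $\Vert\nabla^2p\Vert_2\leq C_m\sigma$, Lemma \ref{lem_small} now gives
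\begin{align*}
Q(\vert p\vert\leq t)\leq C_mt^{c_m}+\frac{C_mt\sigma}{t^{1/4}\sigma^2}\leq C_mt^{c_m}.&\qedhere
\end{align*}
\end{proof}

Since $P\leq Q/\alpha$, estimate \eqref{eq_smallball} also holds under $P$. It follows that
\begin{align}\label{eq_equiv}
C_m^{-1}\Vert p\Vert_2^2\leq\E[p^2]\leq\alpha^{-1}\Vert p\Vert_2^2
\end{align}
for all polynomials of degree at most $m$. We normalise $\kappa$ by $\E[\kappa^2]=1$.

Finally, we justify \eqref{eq_standard}. The model for $s(X)$ has $A=I_d$ and $b=0$, so the preceding results apply to it. By \eqref{eq_equiv}, the mean of $s(X)$ has bounded norm, and its covariance lies between $C^{-1}I_d$ and $CI_d$. By Chebyshev's inequality, the same holds for the mean and covariance of a sample of size $Cd^2/\varepsilon$, with probability at least $1-\varepsilon/2$. Centring and whitening the data with such a preliminary sample therefore gives \eqref{eq_standard}. Both assumptions are invariant under this affine map.

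\section{Estimation of the score}\label{sec_score}

We begin with a family of functions whose span approximates $U$.

\begin{Definition}[Dictionary]\label{def_dict}
Let $0<\eta\leq1$ and $M\geq\max(d,1/\eta)$. A family $\D$ of at most $M$ functions in $C^4(\R^d)$ is an $(\eta,M,m)$-dictionary if
\begin{description}
\item[(a)] their partial derivatives of order at most four are bounded by $M(1+\Vert x\Vert)^m$ and can be evaluated in $M$ operations;
\item[(b)] some linear combination $U_0$ of them, with coefficients bounded by $M$, satisfies
\begin{align*}
\E\Vert\nabla^j\partial_a(U-U_0)\Vert^4\leq\eta^4,\qquad 0\leq j\leq3,\quad\Vert a\Vert=1.
\end{align*}
\end{description}
\end{Definition}

In this section and the next, \emph{polynomial} size means at most $M^{C_m}$. Let $\D_j$ be the family of functions $x^\beta\partial_i\phi$ with $\phi\in\D$, $1\leq i\leq d$ and $\vert\beta\vert\leq j$. Given observations $X_1,\ldots,X_n$, we solve two convex feasibility problems.

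The first problem has the following unknowns: a polynomial $u$ of degree at most $2k$; a vector field $r$ with components in the span of $\D_{2k}$; and, for each observation, a vector $\rho_l\in\R^d$, a number $\tau_l$ and a symmetric matrix $R_l$. The coefficients of $u$ and $r$ are bounded by $M^C$. The constraints are
\begin{align}
&\overline{u}\geq1/2,\qquad\overline{u^8}\leq C_0,\label{con1}\\
&\big\Vert\,\overline{\nabla(u\phi)-\phi\rho}\,\big\Vert\leq\zeta\quad\text{for all }\phi\in\D_{4k},\label{con2}\\
&\overline{\langle a,\rho-r\rangle^2}\leq C_0\eta^2\quad\text{for all }\Vert a\Vert=1,\label{con3}\\
&\rho_l\rho_l^\top\preceq\tau_lI_d+R_l\ \text{ for all }l,\qquad\overline{\tau^2}\leq C_0,\qquad\overline{\langle R,H\rangle^2}\leq C_0\ \text{ for all symmetric }H\text{ with }\Vert H\Vert=1.\label{con4}
\end{align}
Here $C_0$ is a large constant and $\zeta=M^{-C_m}$ is sufficiently small. Keeping $u$ and $\rho$ fixed, the second problem asks for a linear combination $\hat U$ of $\D$, with coefficients bounded by $M$, such that
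\begin{align}\label{con5}
\overline{\langle a,\rho-u\nabla\hat U\rangle^2}\leq C_1\eta^{c},\qquad\sum_{j=0}^3\overline{\Vert\nabla^j\partial_a\hat U\Vert^2}\leq C_1\qquad\text{for all }\Vert a\Vert=1,
\end{align}
with $c$ as in \eqref{eq_rho} below. Each condition quantified over $a$ or $H$ bounds the operator norm of a matrix that is affine in the unknowns. The first condition in \eqref{con4} is a linear matrix inequality, by taking a Schur complement.

The intended solution has $u=\kappa^2$ and $\rho=u\nabla U$. The idea of treating the boundary polynomial as an unknown, and then testing a solution against a multiple of the true one, is taken from \cite{vw}; compare also \cite{bjl}. Constraint \eqref{con4} is a convex certificate for bounded fourth moments, in the spirit of \cite{kss}. It is what makes the following error bound independent of the dictionary.

\begin{Theorem}\label{thm_score}
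Let $\D$ be an $(\eta,M,m)$-dictionary. For a polynomial sample size $n$, with probability at least $1-1/M$, both problems are feasible and any resulting $\hat U$ satisfies
\begin{align}\label{eq_score}
\sum_{j=0}^2\E\Vert\nabla^j\partial_a(\hat U-U)\Vert\leq C\eta^{c_*},\qquad\E\Vert\nabla^2\partial_a\hat U\Vert^2\leq C
\end{align}
for every unit vector $a$. The exponent $c_*\in(0,1]$ depends only on $k$, and $C$ does not depend on $d$, $M$ or $m$.
\end{Theorem}
\begin{proof}
\emph{Sampling errors.} Each sample mean that we compare with an expectation below is a polynomial of bounded degree in $a$, $H$ and the coefficients of $u,r,\hat U$. There are polynomially many such variables, each polynomially bounded. The coefficients of this polynomial are sample means of fixed functions with polynomially bounded second moments. By Chebyshev's inequality and a union bound, a polynomial $n$ makes all these comparisons accurate to within $\zeta^4$, uniformly in the variables, with probability at least $1-1/M$. We work on this event. No such comparison is made for means involving the free variables $\rho_l,\tau_l,R_l$.

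\emph{The first problem is feasible.} Let $\Sigma=\E_Q[\nabla U\nabla U^\top]$, so that $\Vert\Sigma\Vert_\op\leq C$. Take
\begin{align*}
u=\kappa^2,\qquad r=u\nabla U_0,\qquad\rho=u\nabla U,\qquad\tau=u^2\Vert\Sigma\Vert_\op,\qquad R=u^2(\nabla U\nabla U^\top-\Sigma),
\end{align*}
the last three being evaluated at the observations. Lemma \ref{lem_poly} and \eqref{eq_equiv} give the coefficient bounds, \eqref{con1} and the bound on $\tau$. Lemma \ref{lem_stein} gives \eqref{con2}. Definition \ref{def_dict}(b) and the Cauchy--Schwarz inequality give \eqref{con3}. If $H$ is symmetric with rows $H_j$, then \eqref{eq_poincare} gives
\begin{align*}
\Vert\langle\nabla U\nabla U^\top-\Sigma,H\rangle\Vert_4^2\leq C\Vert\nabla^2U\,H\nabla U\Vert_4^2\leq C\sum_j\Vert\langle H_j,\nabla U\rangle\Vert_4^2\leq C\Vert H\Vert^2.
\end{align*}
Another application of the Cauchy--Schwarz inequality proves the last part of \eqref{con4}.

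\emph{Every solution has $\rho$ close to $u\nabla U$.} Fix a solution and a unit vector $a$, and put $D=\langle a,\rho-u\nabla U\rangle$. By \eqref{con4} with $H=aa^\top$, we have $\overline{\langle a,\rho\rangle^4}\leq C$. Together with \eqref{con1} and $\overline{(\partial_aU)^8}\leq C$, this gives $\overline{D^4}\leq C$. Consider
\begin{align*}
g=\kappa^2\langle a,r-u\nabla U_0\rangle.
\end{align*}
This is a combination of $\D_{4k}$ with polynomially bounded coefficients. For $\zeta$ small enough, \eqref{con2} and Lemma \ref{lem_stein} give, respectively,
\begin{align*}
\big\vert\,\overline{\partial_a(ug)-g\langle a,\rho\rangle}\,\big\vert\leq\eta,\qquad\big\vert\,\overline{\partial_a(ug)-ug\,\partial_aU}\,\big\vert\leq\eta.
\end{align*}
Therefore $\vert\overline{gD}\vert\leq2\eta$. Now $g=\kappa^2(D+D')$, where $D'=\langle a,r-\rho\rangle+u\,\partial_a(U-U_0)$. By \eqref{con1}, \eqref{con3} and Definition \ref{def_dict}(b), we have $\overline{D'^2}\leq C\eta^2$. Hence
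\begin{align*}
\overline{\kappa^2D^2}\leq2\eta+C\eta\big(\overline{\kappa^8}\;\overline{D^4}\big)^{1/4}\leq C\eta.
\end{align*}
Separating the observations with $\vert\kappa\vert\leq\eta^{1/4}$ and using \eqref{eq_smallball}, we obtain
\begin{align}\label{eq_rho}
\overline{D^2}\leq C\eta^{1/2}+C\Big(\overline{\ind\{\vert\kappa\vert\leq\eta^{1/4}\}}\Big)^{1/2}\leq C\eta^c.
\end{align}

\emph{The second problem.} For $1\leq j\leq3$, the tensor
\begin{align*}
\nabla^j\partial_aU=\sum_i\langle w_i,a\rangle V_i^{(j+1)}(s_i)\,w_i^{\otimes j}
\end{align*}
has norm at most $C$. This fact, \eqref{eq_rho} and Definition \ref{def_dict}(b) show that $U_0$ satisfies \eqref{con5} when $C_1$ is large enough. Let $\hat U$ be any solution and put $h=\partial_a(\hat U-U)$. Passing from sample means to expectations gives
\begin{align}\label{eq_h}
\E[u^2h^2]\leq C\eta^c,\qquad\sum_{j=0}^3\E\Vert\nabla^jh\Vert^2\leq C,\qquad\E[u]\geq1/4.
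\end{align}
The second claim in \eqref{eq_score} follows.

Call a function \emph{small} under a measure if its norm is at most $C\eta^c$ outside a set of measure $C\eta^c$. Smallness under $P$ is preserved on division by any function $\psi$ with $P(\vert\psi\vert\leq t)\leq Ct^c$ for all $t$. By \eqref{eq_smallball} and \eqref{eq_equiv}, $u$ is such a function. Thus $h$ is small under $P$.

\emph{Derivatives of the error.} We need a cut-off function with bounded derivatives. Put
\begin{align*}
Z=(\kappa,\nabla\kappa,\ldots,\nabla^k\kappa),\qquad N=\Vert Z\Vert^2>0,\qquad\omega=\kappa/\sqrt N.
\end{align*}
We have $\Vert\nabla^jZ\Vert\leq\Vert Z\Vert$, so Leibniz's rule gives $\Vert\nabla^jN\Vert\leq2^jN$. Consequently $\vert\omega\vert\leq1$ and $\Vert\nabla^j\omega\Vert\leq C$ for $j\leq3$. Since $\E[N]\leq C$, we also have
\begin{align*}
P(\vert\omega\vert\leq t)\leq P(\vert\kappa\vert\leq t^{1/2})+P(N\geq1/t)\leq Ct^c.
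\end{align*}
The function $f=\omega^4h\ind_K$ belongs to $C^3(\R^d)$, since $\omega^4h$ and its first three derivatives vanish on $\partial K$. It is small under $Q$, and $\Vert\nabla^jf\Vert_2\leq C$ for $j\leq3$ by \eqref{eq_h}. For $F=f$ and for $F=\nabla f$, Lemma \ref{lem_small} yields
\begin{align*}
Q(\Vert\nabla F\Vert>t^{1/4})\leq Q(\Vert F\Vert\geq t)+Ct^{1/2}.
\end{align*}
Hence $\nabla f$, and then $\nabla^2f$, are small under $Q$, and so under $P$. On $K\cap\{\kappa\neq0\}$ we have
\begin{align*}
\sum_{j=0}^2\Vert\nabla^jh\Vert\leq C\omega^{-6}\sum_{j=0}^2\Vert\nabla^jf\Vert.
\end{align*}
The left-hand side is therefore small under $P$. It has a bounded second moment by \eqref{eq_h}, so its mean is at most $C\eta^c$. All the exponents arose from \eqref{eq_smallball} for polynomials of degree at most $2k$, and thus depend only on $k$.
\end{proof}

\section{Estimation of the directions}\label{sec_dir}

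Higher derivatives of the log-density are diagonal in the coordinates of the sources. For the Hessian, this is the basis of the approach to ICA in \cite{lin,theis}. The property is local, so it survives truncation. Put $\lambda_i(x)=V_i'''(s_i(x))$ and
\begin{align*}
T_a=\nabla^2\partial_aU=\sum_{i\in\I}\lambda_i\langle w_i,a\rangle\,w_iw_i^\top\quad\text{on }\mathrm{int}(K),\qquad\hat T_a=\nabla^2\partial_a\hat U.
\end{align*}
Let $\tilde w_i=w_i/\Vert w_i\Vert$ and $a_i=Ae_i/\Vert Ae_i\Vert$. Then
\begin{align}\label{eq_dual}
\langle\tilde w_i,a_i\rangle\geq\Gamma^{-2},\qquad\langle\tilde w_j,a_i\rangle=0\quad\text{for }j\neq i.
\end{align}
In particular, $T_{a_i}$ is a multiple of $\tilde w_i\tilde w_i^\top$. We shall search for these rank-one matrices, as is done for sums of ridge functions in \cite{fvd}. Our starting points come from random contractions with spectral clipping, a device from \cite{mss,ss}.

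\begin{Definition}
A family $(v_i)_{i\in\I}$ in $\R^d$ is a $\delta$-approximation if each $v_i$ is within distance $\delta$ of $\tilde w_i$ or of $-\tilde w_i$, and the matrix with rows $v_i^\top$ has operator norm at most $\Gamma^2$.
\end{Definition}

\begin{Theorem}\label{thm_dir}
There is a constant $\eta_0>0$, depending only on $k,\alpha,\gamma,B$, with the following property. Let $\eta\leq\eta_0$, and let $\hat U$ be an output of Section \ref{sec_score} that satisfies \eqref{eq_score}. With polynomially many new observations and operations, one can compute, with probability at least $1-1/M$, a list that is a $C\eta^{c_*}$-approximation after relabelling. The constant $C$ does not depend on $d$, $M$ or $m$.
\end{Theorem}
\begin{proof}
Put $\xi=C\eta^{c_*}$. With probability at least $1-1/(2M)$, a new sample of polynomial size satisfies
\begin{align}\label{eq_fresh}
\overline{\Vert\hat T_a-T_a\Vert}\leq\xi\Vert a\Vert,\qquad\overline{\Vert\hat T_a\Vert^2}\leq C\Vert a\Vert^2,\qquad\overline{\vert\lambda_i\vert}\geq\gamma/2
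\end{align}
for all $a\in\R^d$ and $i\in\I$. The last two inequalities follow from Chebyshev's inequality as before. For the first, note that $\Vert\nabla^3(\hat U-U)\Vert$ has a polynomially bounded second moment. By Markov's inequality, the points where it exceeds a large enough polynomial threshold contribute at most $\xi/4$ for unit $a$. On the remaining points, apply Hoeffding's inequality and a union bound over a net of the unit sphere. We now work under \eqref{eq_fresh}.

\emph{Local improvement.} For a unit vector $v$, let $\Pi_v=I_d-vv^\top$, and let $a=a(v)$ solve the convex problem
\begin{align*}
\text{minimise }\ \overline{\Vert\Pi_v\hat T_a\Pi_v\Vert}\quad\text{subject to}\quad\langle v,a\rangle=1,\quad\Vert a\Vert\leq2\Gamma^2.
\end{align*}
Define
\begin{align*}
\nu=v^\top\hat T_av,\qquad y=\overline{\mathrm{sgn}(\nu)\,\hat T_av},\qquad v^+=y/\Vert y\Vert,
\end{align*}
discarding $v$ if $y=0$. This map commutes with a change of sign.

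Suppose that $\Vert v-\tilde w_i\Vert=\vartheta\leq\theta$ for some $i\in\I$, where $\theta\leq1/(4\Gamma^2)$ is a small constant. By \eqref{eq_dual}, the vector $a_i/\langle v,a_i\rangle$ is admissible. As $\Vert\Pi_v\tilde w_i\Vert\leq\vartheta$, the minimum is at most $C(\vartheta^2+\xi)$. For the minimiser $a$, write
\begin{align*}
T_a=\mu\,\tilde w_i\tilde w_i^\top+T',\qquad\mu=\lambda_i\langle w_i,a\rangle\Vert w_i\Vert^2.
\end{align*}
Then $\vert\mu\vert\leq C$, and $\overline{\vert\mu\vert}\geq1/C$ because $\langle\tilde w_i,a\rangle\geq1/2$. The symmetric matrix $T'$ has its range in $a_i^\perp$. For $z\in a_i^\perp$ we have $\Vert\Pi_vz\Vert\geq\langle v,a_i\rangle\Vert z\Vert$, and hence $\Vert T'\Vert\leq C\Vert\Pi_vT'\Pi_v\Vert$. It follows that
\begin{align}\label{eq_rankone}
\overline{\Vert\hat T_a-\mu\,\tilde w_i\tilde w_i^\top\Vert}\leq C(\vartheta^2+\xi).
\end{align}
Thus $y$ lies within $C(\vartheta^2+\xi)$ of the line through $\tilde w_i$. Moreover, $\langle y,v\rangle=\overline{\vert\nu\vert}\geq1/C$ when $\theta$ and $\xi$ are small. Therefore
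\begin{align*}
\Vert v^+-\tilde w_i\Vert\leq C(\vartheta^2+\xi).
\end{align*}
Fix $\theta$ so that $C\theta\leq1/2$, and take $\eta_0$ so small that $C\xi\leq\theta/2$. After $\lceil\log_2(1/\xi)\rceil$ iterations, the error is at most $C\xi$.

\emph{Starting points.} Let $L$ be a large constant. At each observation, form
\begin{align*}
G=\sum_{j=1}^d\hat T_{e_j}^2,\qquad\Lambda=(I_d+G/L)^{-1}.
\end{align*}
Draw a standard normal vector $z$, and record a unit eigenvector of $\Lambda\hat T_z\Lambda$ whose eigenvalue has the largest modulus. Repeat this $M^C$ times at each observation. We claim that, for every $i\in\I$, some recorded vector is within $\theta$ of $\pm\tilde w_i$.

Since $\nabla^3\hat U$ is symmetric, $a^\top Ga=\Vert\hat T_a\Vert^2$. By \eqref{eq_fresh}, a proportion of at least $\gamma/(4B)$ of the observations have $\vert\lambda_i\vert\geq\gamma/4$. By Markov's inequality, one of them also satisfies $\Vert\hat T_{a_i}-T_{a_i}\Vert\leq C\xi$ and $\tilde w_i^\top G\tilde w_i\leq C$. At this observation,
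\begin{align*}
\Vert\tilde w_i-\Lambda\tilde w_i\Vert^2\leq\tilde w_i^\top G\tilde w_i/L\leq C/L.
\end{align*}
Write $z=z_0a_i+z'$ with $z'\perp a_i$. For an orthonormal basis $(f_j)$ of $a_i^\perp$, we have
\begin{align*}
\sum_j(\Lambda\hat T_{f_j}\Lambda)^2\preceq\Lambda G\Lambda\preceq LI_d.
\end{align*}
A Gaussian series of symmetric $d\times d$ matrices whose squares sum to at most $LI_d$ has operator norm above $t$ with probability at most $2de^{-t^2/(2L)}$ \cite[Theorem 4.1]{tropp}. Hence $\Vert\Lambda\hat T_{z'}\Lambda\Vert_\op\leq\sqrt{2L\log(4d)}$ with probability at least $1/2$. Independently, $z_0\geq L\sqrt{\log(4d)}$ with probability at least $d^{-CL^2}$. When both events occur,
\begin{align*}
\Vert z_0^{-1}\Lambda\hat T_z\Lambda-T_{a_i}\Vert_\op\leq C(\xi+L^{-1/2}).
\end{align*}
Here $T_{a_i}$ is a multiple of $\tilde w_i\tilde w_i^\top$ of norm at least $1/C$. The recorded eigenvector is therefore within $C(\xi+L^{-1/2})\leq\theta$ of $\pm\tilde w_i$, for suitable $L$ and $\eta_0$. The repetitions make the claim true for all $i\in\I$ with probability at least $1-1/(2M)$.

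\emph{Removing false directions.} Run the local improvement from every starting point. Keep a final vector $v$ if its associated $a$ and $\nu$ satisfy
\begin{align*}
\overline{\vert\nu\vert}\geq1/C_2,\qquad\overline{\Vert\hat T_a-\nu\,vv^\top\Vert}\leq C_2\xi.
\end{align*}
By \eqref{eq_rankone}, the runs that started within $\theta$ of some $\pm\tilde w_i$, $i\in\I$, pass this test if $C_2$ is large enough.

Conversely, suppose that $v$ passes. Then $\overline{\Vert T_a-\nu vv^\top\Vert}\leq C\xi\,\overline{\vert\nu\vert}$, so at some observation $\nu\neq0$ and $\Vert T_a/\nu-vv^\top\Vert\leq C\xi$. Put $y=A^\top v/\Vert A^\top v\Vert$. Multiplying by $A^\top$ on the left and $A$ on the right shows that $yy^\top$ is within $C\xi$ of a diagonal matrix supported on $\I$. Its off-diagonal entries give $1-\sum_jy_j^4\leq C\xi^2$, so $y_i^2\geq1-C\xi^2$ for some $i$. For small $\eta_0$, the diagonal entry at this index forces $i\in\I$. Thus $v$ is within $C\xi$ of $\pm\tilde w_i$.

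By \eqref{eq_dual}, $\Vert\tilde w_i\pm\tilde w_j\Vert\geq\Gamma^{-2}$ for $i\neq j$. The retained vectors therefore form, up to sign, exactly $\vert\I\vert$ well separated clusters. Choose a representative $v_i'$ of each. Finally, find a matrix of operator norm at most $\Gamma^2$ whose rows satisfy $\Vert v_i-v_i'\Vert\leq C\xi$. This convex problem is feasible, as the rows $\pm\tilde w_i^\top$ show. Any solution is a $2C\xi$-approximation.
\end{proof}

\section{The iterated estimator}\label{sec_iter}

It remains to supply the dictionaries. Let $\chi$ be the cardinal B-spline of degree five. It belongs to $C^4(\R)$, is supported on $[0,6]$, and satisfies $\sum_{l\in\mathbb{Z}}\chi(t-l)=1$.

\begin{Lemma}\label{lem_dict}
\emph{(a)} For each $\eta\in(0,1]$ there is an integer $m$, depending only on $\eta,k,\alpha,\gamma,B$, such that the monomials of degree at most $m$ form an $(\eta,M,m)$-dictionary for all $M\geq d^{C_\eta}$.

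\emph{(b)} Let $(v_i)_{i\in\I}$ be a $\delta$-approximation with $\delta\leq1/C$. The functions
\begin{align*}
x^\beta\quad\text{and}\quad x^\beta\chi\big(\langle v_i,x\rangle/\delta-l\big),\qquad\vert\beta\vert\leq J,\quad i\in\I,\quad l\in\mathbb{Z},\quad\vert l\vert\leq\delta^{-2},
\end{align*}
form a $(C\delta^{J-3},M,J)$-dictionary for all $M\geq(d/\delta)^C$.
\end{Lemma}
\begin{proof}
We first show that the errors made on the individual sources do not accumulate with $d$. Let $y_i=\langle v_i,x\rangle$ and $F(x)=\sum_{i\in\I}F_i(s_i,y_i)$. Suppose that all partial derivatives of $F_i$ of orders two to four, evaluated at $(s_i,y_i)$, have $L^4(Q)$ norm at most $t$. For $1\leq j\leq3$, the tensor $\nabla^j\partial_aF$ is a sum of $2^{j+1}$ expressions of the form
\begin{align*}
\sum_{i\in\I}\langle z_i^{(0)},a\rangle\,(\partial^\beta F_i)\;z_i^{(1)}\otimes\cdots\otimes z_i^{(j)},\qquad\vert\beta\vert=j+1,
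\end{align*}
where each family $(z_i^{(\cdot)})_i$ is either $(w_i)$ or $(v_i)$. Such an expression is the image of a diagonal tensor under a tensor product of matrices of bounded operator norm. Its squared norm is therefore at most $C\sum_i\langle z_i^{(0)},a\rangle^2(\partial^\beta F_i)^2$. For unit $a$, Minkowski's inequality gives $\Vert\nabla^j\partial_aF\Vert_4\leq Ct$. With $\ell(x)=\langle\E_Q\nabla F,x\rangle$, inequality \eqref{eq_poincare} then yields
\begin{align}\label{eq_sum}
\Vert\nabla^j\partial_a(F-\ell)\Vert_4\leq Ct,\qquad0\leq j\leq3.
\end{align}
In both parts, $F_i$ will be the error of an approximation to $V_i$. We let $U_0$ be the sum of these approximations, of $\ell$, and of the quadratics given by Assumption \ref{ass_sources}(c) for $i\notin\I$. These quadratics have bounded coefficients, since the open set $s_i(\mathrm{int}(K))$ meets $[-2\alpha^{-1/2},2\alpha^{-1/2}]$. On $\mathrm{int}(K)$ we have $U-U_0=F-\ell$. As $P\leq Q/\alpha$, estimate \eqref{eq_sum} gives the approximation in Definition \ref{def_dict}(b) with $\eta=Ct$.

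(a) Take $v_i=0$, and choose a constant $\beta_0>0$ with $\E_Qe^{4\beta_0\vert S_i\vert}\leq C$. Bernstein's weighted approximation theorem states that a bounded continuous function can be approximated arbitrarily well by polynomials in the norm $\sup_s\vert f(s)\vert e^{-\beta_0\vert s\vert}$; see \cite[Section 1]{lubinsky}. The functions with $\vert f\vert,\vert f'\vert\leq B$ form a totally bounded set in this norm. For any $t>0$, one finite set of polynomials therefore approximates every possible $V_i^{(4)}$ to within $t$. Integrate four times, matching the derivatives of $V_i$ at zero. This gives polynomials $p_i$, of degree and coefficients bounded in terms of $t$, such that
\begin{align*}
\vert(V_i-p_i)^{(j)}(s)\vert\leq Cte^{\beta_0\vert s\vert},\qquad j\leq4.
\end{align*}
Apply \eqref{eq_sum} to $F_i=V_i-p_i$, with $t=\eta/C$.

(b) Let $\epsilon_i$ be the sign for which $\Vert v_i-\epsilon_i\tilde w_i\Vert\leq\delta$. Then
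\begin{align*}
s_i=\epsilon_i\Vert w_i\Vert y_i-\langle w_i,b\rangle+z_i,
\end{align*}
where $z_i$ is a linear function of $x$ with $\Vert z_i\Vert_q\leq C_q\delta$. Let $p_{il}$ be the Taylor polynomial of $V_i$ of degree $J$ at $\sigma_{il}=\epsilon_i\Vert w_i\Vert l\delta-\langle w_i,b\rangle$, and put
\begin{align*}
F_i(s,y)=V_i(s)-\sum_{\vert l\vert\leq\delta^{-2}}\chi(y/\delta-l)\,p_{il}(s).
\end{align*}
Although $w_i$ is unknown, $p_{il}(s_i(x))$ is a polynomial of degree at most $J$ in $x$. The subtracted sum thus lies in the span of the stated functions, with coefficients bounded by $\delta^{-C}$.

Where $\vert y_i\vert\leq1/(2\delta)$, the splines in the sum add up to one, so $F_i=\sum_l\chi(y/\delta-l)(V_i-p_{il})(s)$. At most seven terms contribute, and each has $\vert s_i-\sigma_{il}\vert\leq C\delta+\vert z_i\vert$. By Taylor's theorem, every derivative of $F_i$ of order $j\leq4$ is bounded there by
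\begin{align*}
C\delta^{J+1-j}\big(1+\vert z_i\vert/\delta\big)^{J+1}.
\end{align*}
The event $\vert y_i\vert>1/(2\delta)$ has $Q$-probability at most $Ce^{-1/(C\delta)}$, and on it these derivatives are bounded by $\delta^{-C}(1+\vert s_i\vert)^J$. Hence \eqref{eq_sum} holds with $t=C\delta^{J-3}$.

In both parts, the coefficients of $\ell$, the number of functions and the growth of their derivatives satisfy the stated polynomial bounds.
\end{proof}

We can now prove the main theorem. Its error bounds are affine invariant, and it places no restriction on $b$ or on the condition number of $A$.

\begin{Theorem}\label{thm_main}
For every $k\geq1$ there is an integer $J=J(k)$ with the following property. For all $\alpha,\gamma>0$ and $B\geq1$, there are a constant $C=C(k,\alpha,\gamma,B)$ and a randomised estimator that, given $\varepsilon\in(0,1/2]$, uses at most $(d/\varepsilon)^C$ observations and operations. Under Assumptions \ref{ass_domain} and \ref{ass_sources}, with probability at least $1-\varepsilon$, it returns exactly $\vert\I\vert$ vectors, which can be labelled as $(\hat w_i)_{i\in\I}$, and a function $\hat U$, such that
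\begin{align}\label{eq_main}
\min_{\pm}\bigg\Vert\frac{A^\top\hat w_i}{\Vert A^\top\hat w_i\Vert}\pm e_i\bigg\Vert\leq\varepsilon\quad\text{for all }i\in\I,\qquad\E\big\Vert A^\top(\nabla\hat U-\nabla U)\big\Vert\leq\varepsilon.
\end{align}
The estimator is not given $K$, $\I$ or the densities of the sources.
\end{Theorem}
\begin{proof}
Set $J=3+\lceil2/c_*\rceil$, with $c_*$ from Theorem \ref{thm_score}. This choice is not circular, because $c_*$ depends only on $k$. Standardise the data as in Section \ref{sec_model}; this fails with probability at most $\varepsilon/2$. A \emph{round} applies Theorems \ref{thm_score} and \ref{thm_dir} to a dictionary, with new observations.

Given a $\delta$-approximation, Lemma \ref{lem_dict}(b) supplies a dictionary with $\eta=C\delta^{J-3}$, for which $\eta^{c_*}\leq C\delta^2$. If $\delta$ is small enough, the resulting round returns a $C_3\delta^2$-approximation, together with a function $\hat U$ such that
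\begin{align*}
\E\vert\partial_a(\hat U-U)\vert\leq C_3\delta^2\quad\text{for all }\Vert a\Vert=1.
\end{align*}
Here $C_3$ depends only on $k,\alpha,\gamma,B$. Choose a constant $\delta_0\leq1/(2C_3)$ for which this applies to all $\delta\leq\delta_0$. Each such round then replaces $\delta$ by $\delta/2$.

To start the iteration, apply Lemma \ref{lem_dict}(a) with a constant $\eta$ so small that the first round returns a $\delta_0$-approximation. Such a choice exists because the error constants in Theorems \ref{thm_score} and \ref{thm_dir} do not depend on the degree $m$. The resulting degree depends only on $k,\alpha,\gamma,B$.

After at most $C\log(d/\varepsilon)$ further rounds, both errors are at most $\varepsilon/(2\Gamma^2d)$. The first bound in \eqref{eq_main} follows from $A^\top\tilde w_i=e_i/\Vert w_i\Vert$. The second follows by summing over $a=e_1,\ldots,e_d$. Both bounds are preserved when the output is expressed in the original coordinates.

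We may use the same $M=(d/\varepsilon)^C$ in every round. Each round fails with probability at most $2/M$, so the rounds together fail with probability at most $\varepsilon/2$ if $C$ is large. Each uses $M^{C_m}$ or $M^{C_J}$ observations and operations, where $m$ and $J$ are constants.
\end{proof}

The first bound in \eqref{eq_main} says that $\langle\hat w_i,AS+b\rangle$, after centring and scaling, equals $\pm S_i$ up to an error of standard deviation at most $\varepsilon$ in the untruncated population. When $\I=\{1,\ldots,d\}$, this recovers the whole unmixing matrix up to the usual permutation and scaling. The second bound concerns the shapes of the source densities, since the $i$th coordinate of $A^\top\nabla U$ is $V_i'(s_i)$. The directions outside $\I$ are not identifiable in general, as two normal sources can be rotated into each other.

\begin{Remark}
The exponent in Theorem \ref{thm_main} has to grow with $k$: already for normal sources, $d^{\Omega(k)}$ observations are necessary to estimate the mean, and hence the score \cite[Theorem 1.5]{vw}. There is also evidence that it has to depend on $(\gamma,B)$. Even without truncation, statistical query algorithms have complexity $d^{\Omega(m)}$ for finding, among normal sources, a single normal mixture that matches $m$ normal moments \cite{dks}.

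We do not know whether the exponent can be made independent of $\alpha$, whether $J$ can be made independent of $k$, or whether the dependence on $\varepsilon$ can be reduced to $\varepsilon^{-2}$, as in the normal case. The exponents given by our proof are large, and we make no claim about the practical performance of the estimator.
\end{Remark}

\end{document}
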